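# FATAL SHOCKS OR WEAR: SHARP RISK BOUNDS FOR SURVIVAL PROBABILITIES IN MONOTONE SHOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Poisson shock model is observed up to time $T$, and the probability $q$ of surviving to time $t$ is to be estimated. We assume that an extra shock never helps the device and that very large shocks destroy it. We show that $T/t$ times the mean squared error of Lo's gamma-Dirichlet Bayes estimate is asymptotically at most $\max\{q^2\log(1/q),\ \varphi(\Phi^{-1}(q))^2\}$. In the cumulative damage model this bound is minimax on every open range of $q$. The worst case is a single fatal shock for $q\ge 0.4184\ldots$, and the limit of many small shocks below that level. For $t\le T$, every estimate has maximum risk at least $1/\{2e(1+\sqrt{T/t})^2\}$, and this is sharp up to $O((t/T)^2)$. For fixed $t$ and intensities at most $L/t$, where $L\ge1$, Lo's estimate exceeds the minimax risk by exact order $(t/T)^{3/2}$.

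## 1. INTRODUCTION AND SUMMARY

A device receives shocks at the epochs of a Poisson process $N$ of rate $\lambda$. The shocks do independent damages $X_1,X_2,\dots$ with distribution $F$ on $[0,\infty)$; see Esary, Marshall and Proschan (1973). Lo (1979) gave $\lambda$ a gamma prior and $F$ an independent Dirichlet prior. From the shocks seen in $[0,T]$ he computed the Bayes estimate $\hat H$ of the probability $\bar H$ of surviving $[0,t]$. We ask how much better another estimate can be.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$\varepsilon=t/T,\qquad I(q)=\varphi(\Phi^{-1}(q)),\qquad V(q)=\max\{q^2\log(1/q),\ I(q)^2\}.$$

The two terms are equal at $q_*=0.4184\ldots$. Our main result, Theorem 3.2, says that $V(\bar H)$ bounds the asymptotic variance for every monotone failure rule and every $(\lambda,F)$. Above $q_*$ the bound is attained when every shock is fatal. Below $q_*$ it is approached by wear, that is, by the accumulation of many small equal damages. No mixture of large and small damages is worse than both. Section 4 gives the matching lower bounds and finds the minimax risk to second order.

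The closest earlier results concern the variance problem without monotonicity. Li and Prokhorov (2024) give two-point extremal laws for the expected positive part of an i.i.d. sum. The Poisson limit of their bound contains the constant $\max V=1/(2e)$. The preprint arXiv:2612.24469, extending Ahlswede and Katona (1978), shows that hypergraphs maximizing the sum of squared degrees are close to cliques or their complements. The Poisson form of that statement is the variance bound

$$\max\{q^2\log(1/q),\ (1-q)^2\log(1/(1-q))\}.$$

We therefore claim no novelty for Theorem 3.2 when $q\ge1/2$. For every $q<1/2$ our bound is strictly smaller. As $q\to0$ it has order $q^2\log(1/q)$ rather than $q$.

The proof compares infinitely divisible laws with the normal law. Klebanov, Kakosyan and Volchenkova (2019) made such a comparison for absolute moments of symmetric laws. Pinelis (2016) did so for second and higher powers of the lower tail of nonnegative sums. We need the first power, for which the comparison holds exactly up to level $q_*$. Variation of the Lévy measure was used by Pinelis (2015). The shrinkage in Section 4.1 follows ideas of Hodges and Lehmann (1950) and Levit (1980).

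## 2. THE MODEL AND THE ESTIMATES

Let $\xi_t=\sum_{i\le N(t)}\delta_{X_i}$. This is a Poisson process with intensity $\nu=t\lambda F$. A *monotone rule* is a measurable function $f$ from finite counting measures to $[0,1]$ such that

$$f(\xi+\delta_x)\le f(\xi),\qquad f(0)=1,\qquad \lim_{x\to\infty}f(\delta_x)=0.$$

It gives the chance of surviving the damages in $\xi$, so that $\bar H=Ef(\xi_t)$. The following models of Lo are of this kind.

*Case (1):* The total damage must not exceed a threshold $y$.

*Case (2a):* The $i$th damage must not exceed $y_i$. Here we require $y_1\ge y_2\ge\cdots$, and $f$ averages over the orders of the shocks.

*Case (2b):* No damage may exceed $y$.

His three models with random thresholds drawn from one distribution are also monotone. Define

$$h(x)=E\{f(\xi_t)-f(\xi_t+\delta_x)\}\ge0,\qquad W=\int h^2\,d\nu .$$

We assume throughout that $t\le T$. Let $U=E\{f(\xi_t)\mid\xi_T\}$. This unbiased estimate is the mean of $f$ when each observed damage is kept with probability $\varepsilon$.

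**Proposition 2.1:**

$\varepsilon W\le\operatorname{Var}U\le\varepsilon W+\varepsilon^2/4$ and $E(U-\bar H)^4\le12\varepsilon^2$.

**Proof:**

Let $D_xg(\xi)=g(\xi+\delta_x)-g(\xi)$. A bounded function $g$ of a Poisson process with intensity $\nu$ has variance

$$\sum_{k\ge1}\frac1{k!}\int(ED_{x_1}\cdots D_{x_k}g)^2\,d\nu^k;$$

see Last and Penrose (2011). Call these terms $W_k$ when $g=f$. Then $W_1=W$ and $\sum W_k\le1/4$. For $U$, each difference gains a factor $\varepsilon$ and the intensity is $\nu/\varepsilon$. Hence $\operatorname{Var}U=\sum\varepsilon^kW_k$.

Next, $U$ is the conditional mean, given $\xi_T$, of the average of $f$ over $n=\lfloor1/\varepsilon\rfloor$ disjoint periods of length $t$. By Jensen's inequality its fourth central moment is at most $3/n^2$. ||

**Proposition 2.2:**

If $\lambda t\le L$, then $E(\hat H-U)^2\le C\varepsilon^2$, where $C$ depends only on $L$, $t$ and the prior.

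**Proof:**

Let the gamma prior have shape $\gamma$ and rate $\theta$, and let the Dirichlet parameter have total mass $|\alpha|$. Condition on the data, with $N(T)=n$. By Lo (1979, Theorem 2.1), $\hat H$ is the mean of $f$ at a Pólya urn sample from $\alpha+\sum\delta_{X_i}$. The sample size is mixed Poisson, and the mixing law is gamma with shape $\gamma+n$ and scale $t/(\theta+T)$. For $U$ we instead sample the data without replacement, and the size is binomial $(n,\varepsilon)$.

In total variation, these two sizes are within $(\gamma+n)\varepsilon^2$ and $n\varepsilon^2$ of the Poisson laws with their respective means. The means differ by at most $\gamma\varepsilon+n\varepsilon^2\theta/t$.

For $1\le k\le n$, the first $k$ draws from the urn are distinct original observations with probability

$$\prod_{j=0}^{k-1}\frac{n-j}{|\alpha|+n+j}\ \ge\ 1-\frac{k|\alpha|+k(k-1)}{n}.$$

On that event they form a sample without replacement. Averaging over the binomial size gives $|\hat H-U|\le C'(\varepsilon+n\varepsilon^2)$. Finally, $EN(T)^2\le(1+L/\varepsilon)^2$. ||

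Thus $W$ is the asymptotic variance of both estimates.

## 3. THE LEAST FAVORABLE DAMAGE DISTRIBUTIONS

Let

$$M(z)=\frac{1-\Phi(z)}{\varphi(z)}=\int_0^\infty e^{-zs-s^2/2}\,ds .$$

Sampford (1953) proved that $r=1/M$ satisfies $0<r'<1$ and $r''>0$. The function $r^2+\log(1-\Phi)$ tends to $0$ at $-\infty$ and to $\infty$ at $\infty$. Its derivative $r(2r'-1)$ is first negative and then positive. So it has a single zero $z_*=0.20579\ldots$. With $q_*=1-\Phi(z_*)$, we get $V(q)=I(q)^2$ for $q\le q_*$ and $V(q)=q^2\log(1/q)$ for $q\ge q_*$.

Say that a function *crosses downward* if it is nonnegative to the left of some point and nonpositive to the right. We shall use the following *crossing rule*. If such a function has a nonnegative integral, then so does its product with a positive nonincreasing weight. To see this, subtract from the weight its value at the crossing point.

For a finite measure $\kappa$ on $[0,\infty)$, let $Z_\kappa$ satisfy

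$$\log Ee^{isZ_\kappa}=\int\frac{e^{isx}-1-isx}{x^2}\,\kappa(dx).$$

Integrands are defined at $x=0$ by continuity. These are the centered infinitely divisible laws with finite variance and no negative jumps. The variance is the total mass $|\kappa|$. For $0<q<1$ put

$$C_q(Z)=\min_w\{E(w-Z)^+-qw\}.$$

The minimum is attained at a $q$-quantile, and equals $I(q)$ for a standard normal variable. When $\kappa$ has compact support, write

$$K(s)=\int\frac{e^{sx}-1-sx}{x^2}\,\kappa(dx),\qquad \omega_w(s)=e^{ws-K(s)}\int e^{sx/2}\,\kappa(dx).$$

**Proposition 3.1:**

Let $c=\sup\{C_q(Z_\kappa):|\kappa|=1\}$. There are a number $w$ and a probability measure $\kappa$ on $[0,q/c]$ such that

$$\int_0^\infty\omega_w\le\frac qc,\qquad \int_{-\infty}^0\omega_w\le\frac{1-q}{c}.\tag{3.1}$$

**Proof:**

Clearly $I(q)\le c\le1$. Put $\mathcal J(\kappa)=C_q(Z_\kappa)-c|\kappa|/2$. By scaling, $\sup\mathcal J=c/2$ and

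$$\mathcal J(\kappa)\le\tfrac c2-\tfrac c2\big(1-\sqrt{|\kappa|}\big)^2 .$$

Vague convergence with bounded masses implies that $Z_\kappa$ converges in law with bounded variance, and hence that $C_q(Z_\kappa)$ converges. So for each $\eta>0$ some $\kappa_\eta$ maximizes $\mathcal J(\kappa+\eta\delta_0)$. As $\eta\to0$ the maximum tends to $c/2$, and therefore $|\kappa_\eta|\to1$.

The variable $Z=Z_{\kappa_\eta+\eta\delta_0}$ has a normal component. It thus has a smooth positive density $p$ and a unique $q$-quantile $w$. Differentiate the formula

$$E|Z-w|=\frac1\pi\int\{1-\operatorname{Re}Ee^{is(Z-w)}\}\,s^{-2}\,ds$$

as $\kappa_\eta$ moves in an admissible direction $\zeta$. The factor $e^{-\eta s^2/2}$ justifies this and makes the derivative jointly continuous in $w$ and the step length. By Fourier inversion, the derivative of $E(w-Z)^+$ is $\int G\,d\zeta$, where

$$G(x)=\int_0^1(1-v)\,p(w-vx)\,dv .$$

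Since the minimizing $w$ is unique, this is also the derivative of $C_q$. The directions $\delta_x$ and $-\kappa_\eta$ show that $G\le c/2$ on $[0,\infty)$, with equality on the support of $\kappa_\eta$.

At a support point $x>0$, the functions $x^2G(x)$ and $cx^2/2$ are therefore tangent. This says that $P(w-x<Z\le w)=cx$, so $x\le q/c$. It follows that, for every support point $x$ including $0$,

$$v\mapsto p(w-vx)/c\ \text{ is a probability density on }[0,1]\text{ with mean }1/2.\tag{3.2}$$

Now let $K_\eta(s)=\log Ee^{sZ}$ and $Q(s)=E\{e^{sZ-K_\eta(s)};Z\le w\}$. Taking Fourier transforms shows that

$$zp(z)=\int\frac{p(z-x)-p(z)}{x}\,(\kappa_\eta+\eta\delta_0)(dx).$$

Consequently

$$\begin{aligned}-Q'(s)&=e^{ws-K_\eta(s)}\int\!\!\int_0^1e^{s(1-v)x}p(w-vx)\,dv\,(\kappa_\eta+\eta\delta_0)(dx)\\ &\ge c\,e^{ws-K_\eta(s)}\int e^{sx/2}\,\kappa_\eta(dx),\end{aligned}$$

by (3.2) and Jensen's inequality. Integrate over each half line, using $Q(0)=q$ and $0\le Q\le1$. The quantiles $w$ are bounded as $\eta\to0$, so $w$ and $\kappa_\eta$ converge along a subsequence. Fatou's lemma gives (3.1). ||

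**Theorem 3.1:**

If $q\le q_*$, then $C_q(Z_\kappa)\le I(q)\sqrt{|\kappa|}$ for every finite measure $\kappa$ on $[0,\infty)$. This statement fails for every $q>q_*$.

**Proof:**

A centered Poisson variable with parameter $u=\log(1/q)$ has $C_q=qu$. This proves the second assertion.

Let $q=1-\Phi(z)$ with $z\ge z_*$, and suppose that $c>I(q)$. Take $w$ and $\kappa$ from Proposition 3.1. Then $\kappa$ is supported by $[0,M(z)]\subset[0,M(z_*)]$. Proposition 1 of the Appendix gives a number $w_1$ such that

$$\omega_{w_1}(s)-e^{-z_*s-s^2/2}\tag{3.3}$$

has a nonnegative integral over each half line. It also gives $\Delta'(0)\ge0$, where $\Delta(s)=\log\omega_{w_1}(s)+z_*s+s^2/2$. Note that $\Delta(0)=0$.

Let $m_2$ and $m_3$ be the second and third central moments of the law proportional to $e^{sx/2}\kappa(dx)$. Then

$$\Delta''=\frac{m_2}4+1-\int e^{sx}\,d\kappa,\qquad \Delta'''=\frac{m_3}8-\int xe^{sx}\,d\kappa .$$

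So $\Delta$ is convex on $(-\infty,0]$. For $s\ge0$ we have $m_3\le\int x^3e^{sx/2}d\kappa$, and $x^2\le M(z_*)^2<8$. So $\Delta'$ is concave on $[0,\infty)$. Hence (3.3) crosses downward on each half line.

Apply the crossing rule with weight $e^{-(z-z_*)s}$. For $w_2=w_1-z+z_*$ we get

$$\int_0^\infty\omega_{w_2}\ge M(z)>\frac qc,\qquad\int_{-\infty}^0\omega_{w_2}\ge M(-z)>\frac{1-q}c .$$

Compared with (3.1), the first inequality forces $w<w_2$ and the second forces $w>w_2$. This is a contradiction. ||

**Theorem 3.2:**

For every monotone rule and every $(\lambda,F)$, we have $W\le V(\bar H)$.

**Proof:**

Write $q=\bar H$. Since $W\le\operatorname{Var}f(\xi_t)$, we may assume $0<q<1$. The variable $Z=\int h\,d\xi_t-\int h\,d\nu$ is of the form $Z_\kappa$, with variance $W$. Mecke's formula gives $E\{f(\xi_t)Z\}=-W$. Thus, for every $w$,

$$W+qw=E\{f(\xi_t)(w-Z)\}\le E(w-Z)^+ .$$

If $q\le q_*$, Theorem 3.1 gives $W\le I(q)\sqrt W$, as required. This argument works on any space of marks.

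If $q>q_*$, adjoin a new mark with intensity $\log(q/q_*)$ and declare it fatal. The new survival probability is $q_*$. The new function $h$ equals $(q_*/q)h$ on the old marks and $q_*$ on the new one. The case already proved gives

$$q_*^2\{W/q^2+\log(q/q_*)\}\le q_*^2\log(1/q_*).$$

This is $W\le q^2\log(1/q)$. ||

## 4. APPLICATIONS

Propositions 2.1 and 2.2 and Theorem 3.2 give the following.

**Corollary 4.1:**

For a monotone rule and $\lambda t\le L$,

$$E(\hat H-\bar H)^2\le\varepsilon V(\bar H)+C\varepsilon^{3/2},$$

where $C$ depends only on $L$, $t$ and the prior.

The next theorem shows that $V$ cannot be lowered on any open range. Infima are over all estimates $\tilde H$ based on the shocks in $[0,T]$.

**Theorem 4.1:**

Consider Case (1) with $y>0$. For every nonempty open interval $\mathcal I\subset(0,1)$,

$$\lim_{\varepsilon\to0}\ \varepsilon^{-1}\inf_{\tilde H}\ \sup_{(\lambda,F):\,\bar H\in\mathcal I}E(\tilde H-\bar H)^2=\sup_{q\in\mathcal I}V(q).$$

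**Proof:**

The estimate $U$ gives the upper bound. For the lower bound, fix $q\in\mathcal I$ and an integer $k\ge0$. Let every damage equal $y/(k+\frac12)$, and put $u=\lambda t$. Then $\bar H=q_k(u)=P\{N(t)\le k\}$ and $q_k'(u)=-P\{N(t)=k\}$. The Fisher information about $u$ is $1/(\varepsilon u)$.

Choose $u_k$ with $q_k(u_k)=q$. Let $\pi$ be a smooth prior density supported near $u_k$, with finite information $i(\pi)$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least

$$\frac{(\int q_k'\,\pi\,du)^2}{\varepsilon^{-1}\int u^{-1}\pi\,du+i(\pi)} .$$

Let $\varepsilon\to0$ and then concentrate $\pi$ at $u_k$. The lower limit in the theorem is at least $u_kq_k'(u_k)^2$. For $k=0$ this equals $q^2\log(1/q)$. As $k\to\infty$ it tends to $I(q)^2$, by the local limit theorem for the Poisson law. ||

### 4.1 The Second Order Term

For a fixed monotone rule, let $R_L$ be the minimax mean squared error over all $F$ and all $\lambda$ with $\lambda t\le L$. We allow $L=\infty$. Put

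$$R^*=\frac1{2e(1+\sqrt{T/t})^2}.$$

**Theorem 4.2:**

For every monotone rule and $t\le T$, we have $R_\infty\ge R^*$. There is an absolute constant $C$ such that $|R_L-R^*|\le C\varepsilon^2$ for $1\le L\le\infty$.

**Proof:**

If $F=\delta_x$, then $|\bar H-e^{-u}|\le f(\delta_x)$, where $u=\lambda t$. Letting $x\to\infty$, it suffices for the lower bounds to estimate $e^{-u}$ from a Poisson count with mean $b^2u$, where $b=\varepsilon^{-1/2}$.

Give $u$ the gamma prior with shape $a$ and rate $b$. The posterior mean of $e^{-u}$ is $\{(b+b^2)/(b+b^2+1)\}^{a+N(T)}$. Subtracting its second moment from $Ee^{-2u}$ gives the Bayes risk

$$v_0^{-a}-v_1^{-a},\qquad v_0=1+\frac2b,\qquad v_1=v_0+\frac1{b^2(b+1)} .$$

Let $v=(v_0+v_1)/2$ and choose $a=1/\log v$. By convexity of $s^{-a-1}$, the risk is at least $1/\{e\,b^2(b+1)\,v\log v\}$.

Put $d=2/b\le2$. Integrating $s-\log(1+s)\ge3s^2/(6+4s)$ over $[0,d]$ gives

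$$v_0\log v_0\le d+\frac{d^2}2-\frac{d^3}{6+4d}.$$

Since $v\le13/4$, we also have

$$v\log v-v_0\log v_0\le\frac{2.2\,d^3}{8(2+d)}\le\frac{d^3}{6+4d}.$$

Hence $v\log v\le2(b+1)/b^2$, and $R_\infty\ge R^*$. As $a\le b/2+1$, the prior mass of $\{u>1\}$ is at most $2(2/e)^{b/2}=O(\varepsilon^2)$. Since estimates may be taken in $[0,1]$, this gives the lower bound for $R_L$.

For the upper bound, note that $V$ has a unique maximum $V_0=1/(2e)$, at $q_0=e^{-1/2}$, and that $V''(q_0)=-2$. Choose a smooth $\chi$ with values in $[0,1]$ which vanishes on $[0,0.45]$ and equals $1$ exactly on $[\frac12,1]$. Then

$$g_0(q)=\chi(q)\operatorname{sgn}(q-q_0)\sqrt{V_0-V(q)}$$

is smooth. Its only zero in $[\frac12,1]$ is $q_0$, and $g_0'(q_0)=1$. So there is a smooth $g_1$ on $[0,1]$ with $g_0g_1=Vg_0'-V_0$ on a neighborhood of $[\frac12,1]$. Define

$$\tilde H=U-\sqrt\varepsilon\,g_0(U)-\varepsilon g_1(U).$$

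Expand to first order about $q=\bar H$. By Proposition 2.1 the remainder has $L^2$ norm $O(\varepsilon^{3/2})$. Theorem 3.2 now gives

$$E(\tilde H-q)^2\le\varepsilon\{V+g_0^2-2\sqrt\varepsilon\,(Vg_0'-g_0g_1)\}(q)+O(\varepsilon^2).$$

On the neighborhood, the braces are at most $V_0(1-2\sqrt\varepsilon)$. Off it, $V+g_0^2$ stays a fixed distance below $V_0$, so the same bound holds for small $\varepsilon$. Since $R^*=\varepsilon V_0(1-2\sqrt\varepsilon)+O(\varepsilon^2)$, the proof is complete. ||

**Corollary 4.2:**

Fix a monotone rule, the prior, $t$ and $1\le L<\infty$. As $T\to\infty$,

$$(e^{-1}-o(1))\,\varepsilon^{3/2}\ \le\ \sup_{\lambda t\le L,\ F}E(\hat H-\bar H)^2-R_L\ \le\ C\varepsilon^{3/2}.$$

**Proof:**

The upper bound follows from Corollary 4.1 and Theorem 4.2. For the lower bound take $F=\delta_x$ with $f(\delta_x)\le\varepsilon$. By Proposition 2.2, $E\hat H=e^{-u}+B(u)$ with $B=O(\varepsilon)$ uniformly on $(0,1]$. By the mean value theorem, $B'(u)=O(\varepsilon^{2/3})$ at some $u\in[\frac12,\frac12+\varepsilon^{1/3}]$. There the Cramér-Rao inequality gives

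$$\operatorname{Var}\hat H\ge\varepsilon u\{e^{-u}-B'(u)\}^2=\frac{\varepsilon}{2e}+O(\varepsilon^{5/3}).$$

Now apply Theorem 4.2. ||

## REFERENCES

Ahlswede, R. and G. O. H. Katona (1978), "Graphs with Maximal Number of Adjacent Pairs of Edges," *Acta Mathematica Academiae Scientiarum Hungaricae*, Vol. 32, pp. 97-120.

Esary, J. D., A. W. Marshall and F. Proschan (1973), "Shock Models and Wear Processes," *Annals of Probability*, Vol. 1, pp. 627-649.

Gill, R. D. and B. Y. Levit (1995), "Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound," *Bernoulli*, Vol. 1, pp. 59-79.

Hodges, J. L. and E. L. Lehmann (1950), "Some Problems in Minimax Point Estimation," *Annals of Mathematical Statistics*, Vol. 21, pp. 182-197.

Klebanov, L. B., A. V. Kakosyan and I. V. Volchenkova (2019), "Inequalities for m-Divisible Distributions and Testing of Infinite Divisibility," arXiv:1904.07604.

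Last, G. and M. D. Penrose (2011), "Poisson Process Fock Space Representation, Chaos Expansion and Covariance Inequalities," *Probability Theory and Related Fields*, Vol. 150, pp. 663-690.

Levit, B. Y. (1980), "On Asymptotic Minimax Estimates of the Second Order," *Theory of Probability and Its Applications*, Vol. 25, pp. 552-568.

Li, Z. and A. Prokhorov (2024), "Improved Semi-Parametric Bounds for Tail Probability and Expected Loss: Theory and Applications," arXiv:2404.02400.

Lo, A. Y. (1979), "Bayesian Nonparametric Statistical Inference for Shock Models and Wear Processes," ORC 79-18, University of California, Berkeley.

"Maximizing the Sum of Squared Degrees in Every Fixed Rank" (2026), preprint, arXiv:2612.24469.

Pinelis, I. (2015), "Exact Rosenthal-Type Bounds," *Annals of Probability*, Vol. 43, pp. 2511-2544.

Pinelis, I. (2016), "Optimal Binomial, Poisson, and Normal Left-Tail Domination for Sums of Nonnegative Random Variables," *Electronic Journal of Probability*, Vol. 21.

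Sampford, M. R. (1953), "Some Inequalities on Mill's Ratio and Related Functions," *Annals of Mathematical Statistics*, Vol. 24, pp. 130-132.

## APPENDIX

**Proposition 1:**

Let $\kappa$ be a probability measure on $[0,M(z_*)]$. There is a number $w\ge-z_*-\frac12\int x\,d\kappa$ such that

$$\int_0^\infty\omega_w\ge M(z_*),\qquad\int_{-\infty}^0\omega_w\ge M(-z_*).$$

**Proof:**

We interpolate between the point masses at the two endpoints, for which equality holds. Numbers given to five decimals are computed from $\Phi$ and elementary functions, with errors below $2\cdot10^{-5}$. Put

$$\sigma=1/M(z_*)=0.93335,\qquad \mu=\sigma^2=\log(1/q_*)=0.87113,$$
$$\beta=\sigma z_*=0.19207,\qquad\delta=\mu-\tfrac12-\beta=0.17906,\qquad\tau=0.008 .$$

Let $a=\sigma x\in[0,1]$, and write $\langle\cdot\rangle$ for the mean under $\kappa$. Put $m=\langle a\rangle$ and $n=m(1-m)$. Define $w$ by

$$\sigma w=-\beta-\delta m+\tau\mu n .$$

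This satisfies the stated lower bound on $w$. Replace the variable of integration by $\pm\sigma s$ with $s\ge0$, and set

$$A=\langle e^{\pm as/2}\rangle,\qquad b_a=\pm(\beta+\delta a)+\mu\int_0^se^{\pm av}\,dv,$$
$$b=\langle b_a\rangle\mp\tau\mu n,\qquad\Psi=\int_0^sb,\qquad I_\pm=\mu\int_0^\infty Ae^{-\Psi}\,ds .$$

We must show that $I_+\ge1$ and $I_-\ge\rho=e^\mu-1$.

Let $u_0=\sigma M(\sigma s\pm z_*)$. Let $u_1=e^{-s/2}$ for the upper sign and $u_1=e^{s/2}\{\exp(\mu e^{-s})-1\}$ for the lower sign. Then

$$u_a'=b_au_a-\mu e^{\pm as/2}\qquad(a=0,1).\tag{A.1}$$

Both functions start at $1$ for the upper sign and at $\rho$ for the lower sign. Write $\mathcal Ru=\mu A+u'-bu$.

**Case (+).**

Take $u=(1-m)u_0+mu_1$. Then $I_+=1+\int_0^\infty e^{-\Psi}\mathcal Ru\,ds$. Put

$$\eta=1-e^{s/2}u_0,\qquad R=e^s-1-s-s^2/2,$$
$$B=\delta/\mu+s^2/2+R,\qquad J=(1+s/2)e^{s/2}-1-s-s^2/2 .$$

The function $\eta$ is concave, because $u_0$ is a Laplace transform. We have

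| $s$ | $0$ | $1/2$ | $1$ | $3/2$ | $2$ |
|---|---|---|---|---|---|
| $\eta$ | $0$ | $0.05603$ | $0.06035$ | $0.02623$ | $-0.04083$ |

Extending the chords shows that $\eta\le0.081$. The power series of $J$ shows that $J\ge-s^2/8+s^3/12+5s^4/384$ and that $J$ increases on $[1,\infty)$. Also

$$J(1)>-0.027,\quad J(5/4)>0,\quad J(3/2)>0.079,\quad J(7/4)>0.216 .$$

*Step 1: a lower bound for $\mathcal Ru$.* We have $u\ge\underline u=(1-\eta^+)e^{-s/2}$. Using (A.1) and expanding $A$ and $b$ in powers of $a$,

$$\frac{\mathcal Ru}\mu\ge n(e^{-s/2}B\eta+\tau\underline u)-\sum_{k\ge2}\langle a-a^k\rangle c_k,\qquad c_k=\frac{(s/2)^k}{k!}\Big(1-\frac{2^ks\underline u}{k+1}\Big).$$

With $T_j=\sum_{k\ge j}c_k$,

$$\sum_{k\ge2}(a-a^k)c_k=a(1-a)\sum_{j\ge2}a^{j-2}T_j,\qquad e^{s/2}T_2=R\eta^+-J .$$

For $s\ge3/2$ we have $R\eta^+\le R(2)\eta(3/2)<0.079$, so $T_2<0$. The sequence $c_k$ crosses downward, so every $T_j\le0$. For $s\le3/2$,

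$$e^{s/2}\sum_{j\ge3}T_j^+\le e^{s/2}\sum_{k\ge3}(k-2)c_k^+\le\frac{s^3}{48}e^{s/2}(e^{s/2}-1.83s)^+\le0.0023 .$$

Indeed, the last function vanishes on $[1,\frac32]$ and is at most $1.65s^3(1-1.18s)^+/48$ on $[0,1]$.

Since $n=\operatorname{Var}(a)+\langle a(1-a)\rangle$ and $0.919\tau-0.0023>0.005$, we conclude that

$$e^{s/2}\mathcal Ru/\mu\ge\operatorname{Var}(a)\,p_1+\langle a(1-a)\rangle\,p_2,\tag{A.2}$$

where $p_1=B\eta+0.005$ and $p_2=p_1+J-R\eta^+$.

*Step 2: both functions cross downward.* This is clear for $p_1$. Where $\eta\ge0$, we have $p_2\ge0.005+(0.205+s^2/2)\eta+J$. The chords of $\eta$ now show that $p_2>0$ on $[0,2]$:

- On $[0,\frac12]$, $p_2\ge0.005+s(0.022-s/8+0.139s^2)>0$.
- On $[\frac12,1]$, $p_2\ge0.0164-0.097s^2+s^3/12+5s^4/384$. The minimum is near $s=0.68$ and exceeds $0.0004$.
- On $[1,\frac54]$, use $\eta\ge0.043$ and $J>-0.027$.
- Beyond $\frac54$, use $J>0$ as long as $\eta\ge0$.
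- Where $\eta<0$, use $B\le4.6$ and the bounds on $J$, with $\eta\ge-0.008$ on $[\frac32,\frac74]$ and $\eta\ge-0.041$ on $[\frac74,2]$.

For $s\ge2$ we have $\eta\le-0.04$, $\eta'\le-0.133$ and $J'-J=s^2/2-se^{s/2}/4\le0.161s^2$. Hence

$$p_2'-p_2\le(s-\delta/\mu)\eta+B\eta'+J'-J\le-0.07-0.133(e^s-1-s)+0.161s^2<0 .$$

Thus $e^{-s}p_2$ decreases there, and $p_2$ crosses downward.

*Step 3: integration.* Let $S$ have density $\mu e^{-\beta s-\mu s^2/2}$ on $[0,\infty)$. From $Ee^{vS}=\sigma M(z_*-v/\sigma)$ and its derivatives,

$$ES=0.77951,\qquad Ee^{S/2}=1.55455,\qquad ER(S)=0.47737,$$
$$Ee^{-S/2}=0.70588,\qquad Ee^{-S/2}J(S)=0.01398,\qquad Ee^{-S/2}R(S)=0.17877 .$$

Since $\mu e^{-s/2}B\eta=(b_1-b_0)(u_1-u_0)$, (A.1) and integration by parts give

$$E\{e^{-S/2}B(S)\eta(S)\}=E\{e^{S/2}-1-\delta S-\mu R(S)\}>-0.001 .$$

Therefore $Ee^{-S/2}p_1(S)>0.0025$ and

$$Ee^{-S/2}p_2(S)>0.0025+0.0139-0.081\cdot0.179>0 .$$

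As $b\ge b_0$, the ratio of $e^{-\Psi}$ to the density of $S$ is nonincreasing. The crossing rule and (A.2) give $I_+\ge1$.

**Case (−).**

Put

$$h_0=1/u_0,\qquad h_1=e^{-s/2}/u_1,\qquad\ell=\log(h_0/h_1),\qquad\vartheta=s/2-\ell,$$

and let $u_a=u_0^{1-a}u_1^a=u_0e^{-a\vartheta}$. With $G_a(v)=1-a+ae^{-v}-e^{-av}$, (A.1) gives

$$\mu e^{-as/2}+u_a'-b_au_a=\mu u_ar_a,\qquad r_a=\int_0^sG_a(v)\,dv-h_0G_a(\ell).\tag{A.3}$$

*Step 1: bounds for $\ell$.* By Sampford's inequalities, $h_0$ is convex with $0<h_0'<1$. Also $\mu h_1=x/(e^x-1)$, where $x=\mu e^{-s}<1$. This is increasing in $s$. It is concave, since its second derivative is the alternating series $-x/2+x^2/3-x^4/45+\cdots$. We have

| $s$ | $0$ | $1/2$ | $1$ | $3/2$ |
|---|---|---|---|---|
| $h_0$ | $0.71962$ | $1.04039$ | $1.40521$ | $1.80298$ |
| $h_1$ | $0.71962$ | $0.87125$ | $0.97380$ | $1.03998$ |

By (A.1),

$$\ell'=\tfrac12-\delta+\mu\{h_0-h_1-(s-1+e^{-s})\}.$$

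The convex function $h_0-h_1$ thus starts at $0$ with positive slope, so $\ell\ge0$. Replace it by its chords on the three tabulated intervals and maximize. This bounds the braces by $0.066$, $0.079$ and $0.066$, respectively. Hence

$$\ell\le0.39s,\qquad\vartheta\ge0.11s\qquad(s\le3/2).\tag{A.4}$$

For $s\ge3/2$ we have $e^\ell\le(s+0.31)/1.039$. This implies

$$\ell\le s-\log(1+s),\qquad\vartheta\ge0.19\qquad(s\ge3/2).\tag{A.5}$$

*Step 2: a lower bound for $r_a$.* We show that $r_a\ge a(1-a)g$, where

$$g=-0.0035\text{ on }[0,1),\qquad g=0.015\text{ on }[1,\tfrac32),\qquad g=0.076\text{ on }[\tfrac32,\infty).$$

Write $G_a(v)=\frac12a(1-a)v^2Ee^{-vY}$, where $Y$ has the triangular law on $[0,1]$ with mode $a$. Since $EY\le2/3$, the function $e^{2v/3}Ee^{-vY}$ is nondecreasing for $v\ge0$. Apply Jensen's inequality with weight $v^2$ on $[0,s]$, and use $\ell\le3s/4$. We get

$$r_a\ge\tfrac12a(1-a)\,c\,\Big\{\frac{s^3}3e^{-s/2}-h_0\ell^2e^{-2\ell/3}\Big\},$$

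where $c=e^{2\ell/3}Ee^{-\ell Y}$ lies in $[1,e^{2\ell/3}]$.

On $[0,\frac32]$ we have $h_0\le0.723(1+s)$. By (A.4), the braces are at least $s^2e^{-s/4}j(s)$, where

$$j(s)=\tfrac s3e^{-s/4}-0.11(1+s).$$

This function is concave on $[0,\frac32]$, with $j(0)=-0.11$, $j(0.65)>0$ and $j(1),j(\frac32)>0.039$. So $j\ge-0.11(1-s/0.65)^+$, and $j>0.039$ on $[1,\frac32]$. These bounds give the first two values of $g$. At $s=3/2$ the table shows that the braces exceed $0.153$.

It remains to show that $r_a$ is nondecreasing for $s\ge3/2$. Since $h_0'\le1$ and $h_1'\ge0$,

$$r_a'\ge G_a(s)-(1-a)(1-e^{-a\ell}).$$

For a standard exponential variable $X$, we have $G_a(s)=(1-a)\{1-Ee^{-a(s-X)^+}\}$. By Jensen's inequality and (A.5), the expectation is at most $\{(1+s)e^{-s}\}^a\le e^{-a\ell}$. So $r_a'\ge0$.

*Step 3: averaging over $a$.* Take $u=\langle u_a\rangle$ and put $D=\delta/\mu+1-(1+s)e^{-s}$. Both $u_a$ and $b_a+\mu Da$ are nonincreasing in $a$, so their covariance is nonnegative. By (A.3),

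$$\begin{aligned}\mathcal Ru/\mu&\ge\langle u_a\{ga(1-a)+D(m-a)\}\rangle-\tau nu\\&=(g-\tau)nu+\langle(m-a)\,u_a\{D+g(a+m-1)\}\rangle .\end{aligned}$$

We have $D>0.2$ always, and $D>0.64$ for $s\ge3/2$. With (A.4) and (A.5) this gives $g\le\vartheta(D-|g|)$. Hence $u_a\{D+g(a+m-1)\}$ is nonincreasing in $a$, and the last mean is nonnegative. Thus

$$\mathcal Ru\ge\mu n(g-\tau)u .\tag{A.6}$$

*Step 4: integration.* Let $S$ now have hazard rate $\mu A/u$, which lies between $\mu h_1$ and $\mu h_0$. The logarithmic derivative of $ue^{-\Psi}$ is $(\mathcal Ru-\mu A)/u$. So (A.6) and Jensen's inequality give

$$I_-\ge\rho\,E\exp\Big\{\mu n\int_0^S(g-\tau)\,ds\Big\}\ge\rho\exp\Big\{\mu n\int_0^\infty(g-\tau)P(S>s)\,ds\Big\}.$$

The bound on the hazard rate shows that $P(S>s)/\Phi(z_*-\sigma s)$ is nondecreasing. The function $g-\tau$ changes sign once, from negative to positive. By the mirror image of the crossing rule, it suffices to integrate $g-\tau$ against $\sigma\Phi(z_*-\sigma s)$.

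The integrals of this weight over $[0,\infty)$, $[1,\infty)$ and $[\frac32,\infty)$ are $0.51026$, $0.13633$ and $0.05677$. Finally,

$$-0.0115(0.51026)+0.0185(0.13633)+0.061(0.05677)>10^{-4}.$$

Hence $I_-\ge\rho$. ||
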